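# Median Proximal Point Algorithms: Strong Convergence in Separable $L^1$ Spaces and Failure of Deterministic Methods in Infinite-Dimensional $C(K)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a separable real $L^1$ space and $A$ an $m$-accretive operator in $X$ with $A^{-1}0\neq\emptyset$. At step $n$, let $\bar x_n$ solve $x_n+e_n\in\bar x_n+\beta_nA\bar x_n$, where $\limsup\beta_n>0$ and $\|e_n\|\le\varepsilon_n$ for known numbers $\varepsilon_n\to0$. We give a deterministic choice of the points $x_n$ for which $\{x_n\}$ converges strongly to a zero of $A$. It uses projections in an auxiliary Hilbert space followed by pointwise medians, and it needs no compactness. For $T$-accretive operators, a simpler scheme with one anchor works over every $\sigma$-finite measure. We also prove that no deterministic method, even with exact resolvents, converges strongly to a zero of every $m$-accretive operator that has one in an infinite-dimensional $C(K)$ or $L^\infty$ space. The same holds in some nonseparable $L^1$ spaces, and in $\ell^1$ if $m$-accretivity is weakened to the range condition on a closed convex set.

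## 1. Introduction and preliminaries

Let $X$ be a real Banach space. An operator $A\subset X\times X$ is *accretive* if
$$\|x-x'\|\le\|x-x'+r(v-v')\|,\quad\forall (x,v),(x',v')\in A,\ r>0. \tag{1.1}$$
It satisfies the *range condition* on a closed set $\Omega$ if
$$D(A)\subset\Omega\subset\bigcap_{r>0}R(I+rA), \tag{1.2}$$
and it is *$m$-accretive* if this holds with $\Omega=X$. The resolvents $J_r=(I+rA)^{-1}:\Omega\to\Omega$ are then nonexpansive, their fixed point set is $A^{-1}0$, and
$$\|x-J_1x\|\le\|v\|,\quad\forall (x,v)\in A. \tag{1.3}$$
If $\Omega$ is convex and $U:\Omega\to\Omega$ is nonexpansive, then $I-U$ is accretive and satisfies (1.2). Its resolvents preserve every closed convex $U$-invariant set.

In Hilbert spaces the $m$-accretive operators are the maximal monotone ones. Rockafellar's proximal point algorithm [1] finds their zeroes as weak limits, and Güler [2] showed that norm convergence can fail. Xu [3] restored it by averaging with a fixed anchor $u$. Cho, Kang, and Zhou [4] allowed square-summable errors in the step
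$$x_n+e_n\in\bar x_n+\beta_nA\bar x_n, \tag{1.4}$$
and observed that a range condition on a closed convex set can replace maximality. Their proof rests on Bruck's theorem [5] that $J_ru$ converges to a zero as $r\to\infty$. Reich [6] proved this for $m$-accretive operators with a zero in uniformly smooth spaces, which underlies the Banach space versions of the anchored method (see [7]). The fixed point property of all reflexive spaces has recently been announced in [8].

These results leave out the two norms in which accretive operators chiefly arise in partial differential equations: the $L^1$ norm for conservation laws [9] and the supremum norm for Hamilton–Jacobi equations [10]. The following form of Alspach's example [11] and of Sine's variant [12] shows the difficulty. Throughout, $\kappa$ denotes truncation to $[-1,1]$.

*Example 1.1.* Let $\Gamma\supset\mathbb N=\{1,2,\dots\}$ and let $\mu$ be the fair product measure on $\{-1,1\}^\Gamma$. Let $\theta$ shift the coordinates in $\mathbb N$ to the left and fix the others. On $L^1(\mu)$, put
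$$(Sx)(\omega)=\kappa\bigl(2x(\theta\omega)+\omega_1\bigr). \tag{1.5}$$
The two functions $a\mapsto\kappa(2a\pm1)$ are nondecreasing and have average $\kappa(a)$. Hence $S$ is nonexpansive and $\int Sx=\int\kappa(x)$. If $Sx=\pm x$, then $|x|\le1$ and $\mu\{|x|<1\}\le\frac12\mu\{|x|<1\}$. Thus $|x|=1$ and $x\circ\theta=\pm x$. By ergodicity of the square of the shift, $x$ does not depend on the coordinates in $\mathbb N$. Consequently $-S$ has no fixed point, and for $\Gamma=\mathbb N$ the zeroes of $I-S$ are the constants $\pm1$.

The closed convex set $\{|x|\le1,\ \int x=0\}$ is $S$-invariant. For $\Gamma=\mathbb N$, every scheme that starts in this set and uses only resolvents and convex combinations therefore stays at distance $1$ from both zeroes. Two questions arise.

*Question 1.* Does the proximal point algorithm have a modification that converges strongly for every $m$-accretive operator with a zero in $L^1$?

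*Question 2.* Does it have one in spaces with the supremum norm?

We answer Question 1 affirmatively for separable $L^1$ spaces, with known error bounds that only tend to zero (Theorem 2.1). We know of no earlier result of this generality in $L^1$. Theorem 2.4 gives an $L^1$ substitute for Bruck's theorem. For deterministic methods, the answer to Question 2 is negative in every infinite-dimensional space $C_0(L)$ (Theorem 2.7). For such methods, Theorems 2.9 and 2.10 show that the hypotheses of Theorem 2.1 on the domain and on separability cannot be dropped. No rate of convergence is claimed.

Several ingredients are borrowed. The embedding of $L^1$ into a Hilbert space by subgraphs is classical, and Brenier [13] used it for conservation laws. Limits of distance functions on $L^1$ are described by random measures in [14]. Projection onto accumulated cuts follows [15, 16], and the points satisfying the cuts resemble the attractive points of [17]. Lemma 1.4 is a finite-injury form of the Baire category argument. The negative results use resisting oracles in the sense of [18]. They exclude convergence itself, as in the theory of nonregularizable linear equations [19], whereas [20] concerns computability of fixed points and of rates. The new step is that the existence of one zero allows ties in the median to be removed, after which the median is itself a zero.

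We now fix notation. Let $(E,\mu)$ be a $\sigma$-finite measure space and $X=L^1(\mu)$. A *sublattice* is a nonempty closed set $\Omega\subset X$ that is stable under $\vee$ and $\wedge$. It need not be linear or convex. Examples are $X$, its positive cone, and order intervals. Fix a sublattice $\Omega$.

Let $\nu$ be the product of $\mu$ and Lebesgue measure on $E\times\mathbb R$, and let $\|\cdot\|_2$ be the norm of $L^2(\nu)$. For $x\in X$, let $\sigma_x(\omega,t)$ equal $1$ if $t\ge x(\omega)$ and $-1$ otherwise. The region between the graphs of $x$ and $y$ has measure $\|x-y\|$, so
$$\|\sigma_x-\sigma_y\|_2^2=4\|x-y\|. \tag{1.6}$$
We work in the affine Hilbert space $H=\sigma_0+L^2(\nu)$, with metric projections $P_G$. Let $G_0$ be the closed convex hull of $\{\sigma_x:x\in\Omega\}$. For bounded measurable $f$, set
$$D_f(x,y)=\int_E\int_{x(\omega)}^{y(\omega)}f(\omega,t)\,dt\,d\mu(\omega). \tag{1.7}$$
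The map $g\mapsto D_g(x,y)$ is affine and continuous on $G_0$, and
$$D_f(x,w)=D_f(x,y)+D_f(y,w),\qquad D_{\sigma_z}(x,y)=\|y-z\|-\|x-z\|. \tag{1.8}$$

Each $g\in G_0$ has a measurable representative with values in $[-1,1]$ that is nondecreasing in $t$. To obtain one, take the upper limit of a sequence of finite convex combinations converging to $g$ almost everywhere. A *profile* is a function $f=g-c$ with $g\in G_0$ and $c\in(-1,1)$. Put
$$(\operatorname{med}f)(\omega)=\inf\{t:f(\omega,t)\ge0\},\qquad \tau(f,\eta)=\nu\{|f|\le\eta\}. \tag{1.9}$$
The infimum can be taken over rational $t$, so it is measurable. We call $f$ *tie-free* if $f\ne0$ almost everywhere.

**Lemma 1.2.** *Let $f=g-c$ and $f'$ be profiles, $y\in X$, and $\eta>0$. Then*

(i) $\|\operatorname{med}f-y\|\le(1-|c|)^{-2}\|g-\sigma_y\|_2^2$;

(ii) $\|\operatorname{med}f-\operatorname{med}f'\|\le\tau(f,\eta)+\nu\{|f-f'|>\eta\}$;

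(iii) $D_f(\operatorname{med}f,y)\ge0$ *and* $\|\operatorname{med}f-y\|\le\tau(f,\eta)+\eta^{-1}D_f(\operatorname{med}f,y)$;

(iv) *if $f$ is tie-free, then $\tau(f,\eta)\to0$ as $\eta\to0$;*

(v) $\operatorname{med}f\in\Omega$.

*Proof.* Between the graphs of $\operatorname{med}f$ and $y$ we have $|g-\sigma_y|\ge1-|c|$. This gives (i), and in particular $\operatorname{med}f\in X$. Between the two medians, one of $f,f'$ is negative and the other is nonnegative. There $|f|\le|f-f'|$, which gives (ii). The number $D_f(\operatorname{med}f,y)$ is the integral of $|f|$ over the region between the two graphs, which gives (iii). If $\eta<1-|c|$, then $|g-\sigma_0|\ge1-|c|-\eta$ on $\{|f|\le\eta\}$. So this set has finite measure, and (iv) follows.

For (v), first let $g=\sum_i\lambda_i\sigma_{x_i}$ be a finite convex combination with $x_i\in\Omega$. Then
$$\operatorname{med}(g-c)=\bigwedge_B\bigvee_{i\in B}x_i\in\Omega,$$
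where $B$ runs over the sets with $\sum_{i\in B}\lambda_i\ge(1+c)/2$. By (ii) and (iv), the conclusion extends to any $g\in G_0$ for which $g-c$ is tie-free. For fixed $g$, this excludes only countably many $c$. For the remaining $c$, choose nonexceptional $c_k\uparrow c$. Then $\operatorname{med}(g-c_k)\uparrow\operatorname{med}(g-c)$ pointwise, hence in $X$. $\square$

The next fact is standard. It follows from $\|P_{G_l}a-P_{G_n}a\|_2^2\le\operatorname{dist}(a,G_l)^2-\operatorname{dist}(a,G_n)^2$ for $l\ge n$.

**Lemma 1.3.** *If closed convex sets $G_n\subset H$ decrease to $G\neq\emptyset$, then $P_{G_n}a\to P_Ga$ strongly for every $a\in H$.*

Our algorithms produce profiles $f_n(s)$, $0\le s\le1/2$, and must select a parameter $s_n$. Let $I_0=[0,1/2],I_1,I_2,\dots$ list the closed dyadic subintervals of $[0,1/2]$ in order of nonincreasing length. Write $d_j$ for the midpoint and $\ell_j$ for the length of $I_j$. Call $j$ *$k$-admissible at time $n$* if
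$$j\le n\quad\text{and}\quad\tau\bigl(f_l(d_j),5\ell_j\bigr)\le1/k\ \text{ for } j\le l\le n. \tag{1.10}$$

**Rule (R).** At time $n$, put $j_0=0$. For $k=1,2,\dots$, let $j_k$ be the least $k$-admissible index with $I_{j_k}\subsetneq I_{j_{k-1}}$, and stop when there is none. Let $s_n$ be the midpoint of the last interval chosen.

The rule makes finitely many tests and uses only $f_0,\dots,f_n$.

**Lemma 1.4.** *Let $f_n(s)$ and $f(s)$ be profiles such that*

(a) *$|f_n(s)-f_n(s')|\le8|s-s'|$ almost everywhere;*

(b) *$\|f_n(s)-f(s)\|_2\to0$ for every $s$;*

(c) *$f(s)$ is tie-free for a dense set of $s$.*

*Then the numbers $s_n$ given by (R) converge to some $s^*$, the profile $f(s^*)$ is tie-free, and $\operatorname{med}f_n(s_n)\to\operatorname{med}f(s^*)$ strongly.*

*Proof.* Call $j$ *$k$-permanent* if it is $k$-admissible at all times $n\ge j$. Any other index fails to be $k$-admissible for all large $n$.

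Every dyadic interval $I$ properly contains an interval with a $k$-permanent index. Indeed, take $s$ in the interior of $I$ with $f(s)$ tie-free. Choose $\eta>0$ and then $N$ so that
$$\tau(f(s),2\eta)\le\frac1{2k},\qquad\nu\{|f_l(s)-f(s)|>\eta\}\le\frac1{2k}\quad(l\ge N).$$
Take $j\ge N$ with $s\in I_j\subsetneq I$ and $9\ell_j\le\eta$. By (a), $|f_l(d_j)|\le5\ell_j$ implies $|f_l(s)|\le\eta$. Hence $j$ is $k$-permanent.

Put $j_0^*=0$, and let $j_k^*$ be the least $k$-permanent index with $I_{j_k^*}\subsetneq I_{j_{k-1}^*}$. By induction on $k$, the chain chosen by (R) begins with $j_0^*,\dots,j_k^*$ for all large $n$. Thus $s_n$ converges to the common point $s^*$ of these intervals. For $j=j_k^*$ and $l\ge j$, (a) gives
$$\nu\{f(s^*)=0\}\le\tau(f_l(d_j),5\ell_j)+\nu\{|f_l(s^*)-f(s^*)|>\ell_j\}.$$
Letting $l\to\infty$ and then $k\to\infty$ shows that $f(s^*)$ is tie-free. Finally, $f_n(s_n)\to f(s^*)$ in measure by (a) and (b), so Lemma 1.2(ii) and (iv) apply. $\square$

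## 2. The main results

We begin with the answer to Question 1. A separable set $\Omega$ has a dense sequence $\{u_i\}_{i\ge0}$ with $\|u_i-u_0\|\le i$: insert copies of $u_0$ into any dense sequence.

**Theorem 2.1.** *Let $\Omega$ be a separable sublattice of $L^1(\mu)$, with $\{u_i\}$ as above. Let $A$ be accretive, satisfy (1.2), and have a zero. Let $\beta_n>0$ with $\limsup\beta_n>0$, and let $0\le\varepsilon_n\to0$. Starting from $G_0$, define for $n\ge0$*
$$\begin{aligned}
&g_n^i=P_{G_n}\sigma_{u_i}\quad(0\le i\le n),\qquad f_n(s)=g_n^0+\sum_{i=1}^ns^i(g_n^i-g_n^{i-1}),\\
&x_n=\operatorname{med}f_n(s_n),\quad\text{with $s_n$ given by (R)},\\
&x_n+e_n\in\bar x_n+\beta_nA\bar x_n,\qquad\|e_n\|\le\varepsilon_n,\\
&G_{n+1}=\{g\in G_n:D_g(x_n,\bar x_n)\le\varepsilon_n\}.
\end{aligned}\tag{2.1}$$
*Then, for every admissible choice of the errors, $\{x_n\}$ and $\{\bar x_n\}$ converge strongly to the same zero of $A$. In particular, this applies to every $m$-accretive operator with a zero in a separable space $L^1(\mu)$.*

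*Proof.* Fix $z\in A^{-1}0$.

*Claim 1. The iteration is well defined, and $\sigma_z\in G:=\bigcap_nG_n$.*

Suppose that $G_n$ is closed and convex and contains $\sigma_z$, as is true for $n=0$. The profile $f_n(s)$ is a convex combination of $g_n^0,\dots,g_n^n$, with weights $s^i-s^{i+1}$ for $i<n$ and $s^n$ for $i=n$. So $x_n\in\Omega$ by Lemma 1.2(v), and the proximal step is solvable, for instance with $e_n=0$. By (1.1) and (1.8),
$$D_{\sigma_z}(x_n,\bar x_n)=\|\bar x_n-z\|-\|x_n-z\|\le\varepsilon_n. \tag{2.2}$$
Thus the closed convex set $G_{n+1}$ contains $\sigma_z$.

*Claim 2. Conditions (a) and (b) of Lemma 1.4 hold, with $f(s)\in G$.*

Condition (a) follows from $|g_n^i-g_n^{i-1}|\le2$ and $2\sum_{i\ge1}i2^{1-i}=8$. By Lemma 1.3, $g_n^i\to g^i:=P_G\sigma_{u_i}$ for each $i$. Projections are nonexpansive, so (1.6) gives $\|g_n^i-g_n^{i-1}\|_2\le2\sqrt{2i}$. By dominated convergence of the series,
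$$f_n(s)\longrightarrow f(s):=g^0+\sum_{i\ge1}s^i(g^i-g^{i-1})=(1-s)\sum_{i\ge0}s^ig^i \tag{2.3}$$
in $H$, where the last sum is taken pointwise. The partial sums of the middle expression lie in $G$, and hence so does $f(s)$.

*Claim 3. The profile $f(s)$ is tie-free for almost every $s$.*

Let $N\subset E\times\mathbb R$ be the set on which all $g^i$ vanish. Since $|\sigma_z|=1$ and $P_G\sigma_z=\sigma_z$,
$$\nu(N)\le\|g^i-\sigma_z\|_2^2\le4\|u_i-z\|,\quad\forall i\ge0. \tag{2.4}$$
Density gives $\nu(N)=0$. At each point outside $N$, the series $\sum_is^ig^i$ is a nonzero power series with bounded coefficients, so it has finitely many zeroes in $[0,1/2]$. The claim follows from Tonelli's theorem.

*Claim 4. Both sequences converge strongly to one point $x^*\in\Omega$.*

By Lemma 1.4, $x_n\to x^*:=\operatorname{med}f$, where $f=f(s^*)$ is tie-free. Since $f\in G_{n+1}$ and $|f|\le1$,
$$D_f(x^*,\bar x_n)=D_f(x^*,x_n)+D_f(x_n,\bar x_n)\le\|x^*-x_n\|+\varepsilon_n\longrightarrow0. \tag{2.5}$$
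Lemma 1.2(iii) yields $\limsup\|\bar x_n-x^*\|\le\tau(f,\eta)$ for every $\eta>0$. By Lemma 1.2(iv), $\bar x_n\to x^*$.

*Claim 5. $0\in Ax^*$.*

By (1.3), $\|\bar x_n-J_1\bar x_n\|\le\|x_n+e_n-\bar x_n\|/\beta_n$. The right side tends to zero along any subsequence on which $\beta_n$ is bounded away from zero. Hence $J_1x^*=x^*$. $\square$

*Remark 2.2.* Claims 1–4 use the operator only through (2.2). They hold for arbitrary points $\bar x_n\in X$ that satisfy (2.2) for one fixed $z\in\Omega$.

An operator in $L^1(\mu)$ is *$T$-accretive* if (1.1) holds with both vectors inside the norms replaced by their positive parts. This expresses a comparison principle and implies accretivity. For such operators no dense sequence is needed, and each step uses one projection.

**Theorem 2.3.** *Let $\mu$ be $\sigma$-finite, $\Omega$ any sublattice of $L^1(\mu)$, and $u\in\Omega$. Let $A$ be $T$-accretive, satisfy (1.2), and have a zero. With $\beta_n,\varepsilon_n$ as in Theorem 2.1, replace the first and last lines of (2.1) by*
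$$\begin{aligned}
&f_n(s)=P_{G_n}\sigma_u-s,\\
&G_{n+1}=\{g\in G_n:D_g(x_n,\bar x_n)\le\varepsilon_n,\ D_{g-1}(x_n,\bar x_n)\le2\varepsilon_n\}.
\end{aligned}\tag{2.6}$$
*Then $\{x_n\}$ and $\{\bar x_n\}$ converge strongly to a zero $x^*$ of $A$, and $\|x^*-u\|\le16\operatorname{dist}(u,A^{-1}0)$.*

*Proof.* For every zero $z$, we have (2.2) and, by $T$-accretivity,
$$D_{\sigma_z-1}(x_n,\bar x_n)=2\|(z-\bar x_n)^+\|-2\|(z-x_n)^+\|\le2\varepsilon_n.$$
So the iteration is well defined and $\sigma_z\in G=\bigcap_nG_n$. Put $g=P_G\sigma_u$. The profile $g-s$ is tie-free for all but countably many $s$. Lemmas 1.3 and 1.4 give $x_n\to x^*=\operatorname{med}f$, where $f=g-s^*$ is tie-free.

Since $f=(1-s^*)g+s^*(g-1)$, we have $|f|\le2$ and $D_f(x_n,\bar x_n)\le2\varepsilon_n$. Claims 4 and 5 now apply, with the bound in (2.5) doubled. Finally, Lemma 1.2(i) gives $\|x^*-u\|\le4\|g-\sigma_u\|_2^2\le16\|z-u\|$. $\square$

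By Example 1.1, the curve $J_ru$ need not approach the zeroes. It nevertheless measures their distance from $u$.

**Theorem 2.4.** *Let $\mu$ be $\sigma$-finite and $\Omega$ a sublattice of $L^1(\mu)$. If $A$ is accretive, satisfies (1.2), and has a zero, then*
$$\frac12\sup_{r>0}\|u-J_ru\|\le\operatorname{dist}(u,A^{-1}0)\le2\liminf_{r\to\infty}\|u-J_ru\|,\quad\forall u\in\Omega. \tag{2.7}$$

*Proof.* The first inequality follows from nonexpansiveness. Let $d$ be the lower limit in (2.7), and choose $r_k\to\infty$ such that $w_k=J_{r_k}u$ satisfies $\|u-w_k\|\to d$. By (1.3), $\|w_k-J_1w_k\|\to0$. By (1.6), we may assume that $\sigma_{w_k}$ converges weakly to some $g\in G_0$. Then
$$D_g(x,y)=\lim_k\bigl(\|y-w_k\|-\|x-w_k\|\bigr), \tag{2.8}$$
and so $D_g(x,J_1x)\le0$ for every $x\in\Omega$.

Fix a zero $z$. The sets on which $(1-\delta)g+\delta\sigma_z$ vanishes are disjoint for distinct $\delta\in(0,1)$. Hence $f=(1-\delta)g+\delta\sigma_z$ is tie-free for arbitrarily small $\delta$. Its median $x^*$ lies in $\Omega$ and satisfies $D_f(x^*,J_1x^*)\le0$. By Lemma 1.2(iii) and (iv), $J_1x^*=x^*$. Moreover, (2.8) and the triangle inequality give
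$$0\le D_f(x^*,u)\le(1-\delta)\bigl(2d-\|x^*-u\|\bigr)+\delta\|u-z\|.$$
Thus $\operatorname{dist}(u,A^{-1}0)\le2d+\delta\|u-z\|/(1-\delta)$. Let $\delta\to0$. $\square$

*Remark 2.5.* The factor $2$ on the right of (2.7) is optimal. In Example 1.1, take $\Gamma=\mathbb N$ and $\Omega=\{|x|\le1\}$. Split $x=x_e+x_o$ into its even and odd parts under $\omega\mapsto-\omega$, and put $Qx=x_e^++x_o=x\vee x_o$. Since $\|x\|=\int\max\{|x_e|,|x_o|\}$, the map $Q:\Omega\to\Omega$ is nonexpansive. If $SQx=x$, integration gives $Qx=x$. So $1$ is the only zero of $A=I-SQ$. The closed convex set $\{x\in\Omega:x_e\le0\}$ is invariant under $S$ and $Q$, and it contains $u=-1$. Hence $\|u-J_ru\|\le1$, while $\operatorname{dist}(u,A^{-1}0)=2$.

We turn to Question 2. A *resolvent method* on $\Omega$ is any deterministic rule of the following kind. At step $n\ge1$, it uses the previous answers $w_1,\dots,w_{n-1}$ to choose an output $x_n\in X$, a query $q_n\in\Omega$, and $\beta_n>0$. It then receives the exact answer $w_n=J_{\beta_n}q_n$. The rule need not be continuous or computable. Scheme (2.1) with zero errors is an example.

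We shall construct the operator while the method runs. An earlier answer $w_l$ remains correct as long as $Aw_l$ is unchanged. A *screen* is a nondecreasing $1$-Lipschitz function $\rho:\mathbb R\to\mathbb R$ whose zero set is a nonempty compact interval, possibly a point.

**Lemma 2.6.** *Let $\rho$ be a screen with zero set $I$, let $F$ be a finite set disjoint from $I$, and let $I'\subset I$ be a nonempty closed interval. There are $\lambda\in(0,1]$ and a screen $\rho'$ with zero set $I'$ such that $\rho'=\rho$ on $F$, $|\rho'|\ge|\rho|$, and $\rho'(h)=\lambda(h-P_{I'}h)$ on $I$.*

*Proof.* Take $\rho'(h)=\operatorname{sgn}(h-P_{I'}h)\max\{|\rho(h)|,\lambda\operatorname{dist}(h,I')\}$ with $\lambda$ small. $\square$

**Theorem 2.7.** *Let $L$ be an infinite locally compact Hausdorff space and $X=C_0(L)$. For every resolvent method on $X$, there is a nonexpansive map $U:X\to X$ such that $A=I-U$ has a zero and the outputs satisfy*
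$$\limsup_{n\to\infty}\operatorname{dist}(x_n,A^{-1}0)>0. \tag{2.9}$$

*Proof.* The space $L$ contains infinitely many disjoint nonempty open sets. By Urysohn's lemma, choose disjointly supported functions $\psi_0,\psi_i^\pm\in X$ ($i\ge1$), functions $\varphi_i^\pm\in X$, and points $\omega_0,\omega_i^\pm$ as follows. All these functions take values in $[0,1]$, we have $\psi_0(\omega_0)=\varphi_i^\pm(\omega_i^\pm)=1$, and $\psi_i^\pm=1$ wherever $\varphi_i^\pm>0$.

Let $\xi(x)$ be $x(\omega_0)$ truncated to $[0,1]$. Define linear functionals $p_i,h_i$ by $x(\omega_i^\pm)=p_i(x)\pm h_i(x)$. Then $|p_i(x)|+|h_i(x)|\le\|x\|$.

Block $i$ consists of a screen $\rho_i$ with zero set in $[0,2^{-i}]$, a function $a_i:\mathbb R\to[0,1]$, and a $1$-Lipschitz function $b_i:[0,1]\to[-1,1]$. We allow two kinds of block. An *idle* block has $a_i=b_i=0$. In an *active* block, there are $\lambda\in(0,1]$ and a nondegenerate closed interval $I\subset[0,2^{-i}]$ with midpoint $c_i$ such that
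$$\rho_i(h)=\lambda(h-c_i)\ \text{ on }I,\qquad a_i(h)=\tfrac\lambda2\operatorname{dist}(h,\mathbb R\setminus I). \tag{2.10}$$
Suppressing the argument $x$ of $p_i,h_i,\xi$, define
$$\begin{aligned}
&Y_i(x)=p_i-a_i(h_i)\kappa\bigl(p_i-b_i(\xi)\bigr),\qquad Z_i(x)=h_i-\rho_i(h_i),\qquad V_i^\pm=Y_i\pm Z_i,\\
&Ax=\sum_{i\ge1}2^{-i}\sum_\pm\varphi_i^\pm\bigl(x-V_i^\pm(x)\bigr).
\end{aligned}\tag{2.11}$$
The numbers $V_i^\pm(x)$ are bounded in $i$, so the series converges in $X$. Note that
$$h_i(Ax)=2^{-i}\rho_i(h_i),\qquad p_i(Ax)=2^{-i}a_i(h_i)\kappa\bigl(p_i-b_i(\xi)\bigr). \tag{2.12}$$

*Claim 1. The map $U=I-A$ is nonexpansive.*

At each point, $Ux$ is a fixed convex combination of the value of $x$ and at most one $V_i^\pm(x)$. It suffices to prove $|\Delta Y|+|\Delta Z|\le d$, where $\Delta$ denotes the difference of values at $x,x'$, the index is omitted, and $d=\|x-x'\|$. We have $|\Delta Z|=|\Delta h|-|\Delta\rho|$, which settles idle blocks.

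For an active block, assume $a(h)\le a(h')$. Since $\kappa$ is nondecreasing, $1$-Lipschitz, and bounded by $1$, there is $\gamma\in[0,a(h)]$ with
$$|\Delta Y|\le(1-\gamma)|\Delta p|+\gamma d+|\Delta a|.$$
Let $\ell$ be the length of the part of $I$ between $h$ and $h'$. Then $|\Delta\rho|\ge\lambda\ell$ and $|\Delta a|\le\lambda\ell/2$. If $\gamma>0$, both $h$ and $h'$ lie in $I$, so $\gamma|\Delta h|\le\lambda\ell/2$. In every case $|\Delta Z|\le(1-\gamma)|\Delta h|-|\Delta a|$. Adding the two estimates proves the claim.

*Claim 2. Each $b_n$ can be chosen after $x_n$ is known, without changing any earlier answer.*

Start with idle blocks whose screens have zero sets $[0,2^{-i}]$. Before step $n$, we maintain that each block $i\ge n$ is idle and that its zero interval is nondegenerate and misses $F_i=\{h_i(w_l):l<n\}$. Given $x_n,q_n,\beta_n$, proceed as follows.

1. Let $I$ be the zero interval of $\rho_n$. Use Lemma 2.6, with $F=F_n$, to shrink it to its midpoint. Define $a_n$ by (2.10), and choose $b_n$.
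2. For each $i>n$, use Lemma 2.6, with $F=F_i$, to shrink the zero interval of $\rho_i$ to a nondegenerate one missing $h_i(q_n)$.
3. Answer with the resolvent of the current operator (2.11).

By (2.12), $h_i(w_n)+\beta_n2^{-i}\rho_i(h_i(w_n))=h_i(q_n)$. For $i>n$, it follows that $h_i(w_n)$ is outside the zero interval, so the stated property persists. None of the changes affects $V_i^\pm$ at an earlier answer, and block $i$ is final after step $i$. All answers are therefore correct for the final operator $A$.

*Claim 3. For a suitable choice of the $b_n$, the final operator has a zero and (2.9) holds.*

Call step $n$ *low* if $\xi(x_n)<1/2$, and let $k_n$ count the low steps up to $n$. Put
$$b_n(\xi)=\begin{cases}\pm(1-\xi)&\text{if step $n$ is low},\\ \pm2^{-k_n}\xi&\text{otherwise},\end{cases} \tag{2.13}$$
with the sign chosen so that $p_n(x_n)b_n\le0$ on $[0,1]$. Let $\xi^*=1$ if there are infinitely many low steps, and $\xi^*=0$ otherwise. In both cases $b_i(\xi^*)\to0$. Hence
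$$\xi^*\psi_0+\sum_{i\ge1}\sum_\pm\bigl(b_i(\xi^*)\pm c_i\bigr)\psi_i^\pm$$
belongs to $X$, and it is a zero of $A$ by (2.11).

By (2.12), every zero $z$ satisfies $h_n(z)=c_n$ and then $p_n(z)=b_n(\xi(z))$. The choice of sign gives
$$\|x_n-z\|\ge\max\bigl\{|\xi(x_n)-\xi(z)|,\ |b_n(\xi(z))|\bigr\}.$$
This is at least $1/4$ at a low step, and at least $2^{-k_n-2}$ at any other step. Either low steps occur infinitely often or $k_n$ is bounded, so (2.9) follows. $\square$

**Corollary 2.8.** *Let $X=L^p(\mu)$ be infinite-dimensional, where $\mu$ is $\sigma$-finite and $1\le p\le\infty$. If $p=1$, assume that $X$ is separable. A resolvent method that converges strongly to a zero of every $m$-accretive operator having one exists if and only if $p<\infty$.*

*Proof.* Use Theorem 2.1 for $p=1$, and Reich's theorem [6] for $1<p<\infty$. The space $L^\infty(\mu)$ is isometric to $C(K)$ for an infinite compact Hausdorff space $K$, so Theorem 2.7 applies to it. $\square$

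The next result shows that a sublattice cannot be replaced by a closed convex set in Theorem 2.1. Thus the observation in [4, Remark 2.2] has no counterpart in $\ell^1$.

**Theorem 2.9.** *There is a bounded closed convex set $\Omega\subset\ell^1$ with the following property. For every resolvent method on $\Omega$, there is a nonexpansive map $U:\Omega\to\Omega$ with a fixed point such that the outputs for $I-U$ do not converge, even weakly, to a fixed point.*

*Proof.* Write the elements of $\ell^1$ as $(h,\xi,y)$, with $y=(y_{k,j})_{k\ge0,\,j\ge1}$. Define $\Omega$ by
$$h,\xi\in[0,1],\quad y\ge0,\quad\sum_jy_{0,j}=1-\xi,\quad\sum_jy_{k,j}=2^{-k}\xi\quad(k\ge1).$$
At step $n$ we shall *open* one site $(k,j)$. Let $M_n$ be the linear contraction that moves the mass at this site to $(k,j+1)$ and leaves the rest in place. For a screen $\rho$ with zero set in $[0,1]$ and numbers $\eta_n\in(0,1]$, put
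$$\begin{aligned}
a_n(h)&=2^{-n-1}\bigl(\eta_n-|\rho(h)|\bigr)^+,\\
U(h,\xi,y)&=\Bigl(h-\rho(h),\ \xi,\ y+\sum_na_n(h)(M_ny-y)\Bigr).
\end{aligned}\tag{2.14}$$
The last component is a convex combination of $y$ and the $M_ny$, so $U(\Omega)\subset\Omega$. Since $\|M_ny-y\|\le2$ on $\Omega$, this component changes by at most $\|\Delta y\|+|\Delta\rho|$ between two points. The first component changes by $|\Delta h|-|\Delta\rho|$. Thus $U$ is nonexpansive, also when the sum is truncated.

Start with a screen whose zero set is $[0,1]$. At step $n$, open the first unopened site of row $0$ if $\xi(x_n)<1/2$, and call the step low. Otherwise open the first unopened site of row $k+1$, where $k$ is the number of low steps so far. Let $\eta_n$ be the least of $1$ and the numbers $|\rho(h(w_l))|$, $l<n$. By Lemma 2.6, shrink the zero interval to a nondegenerate one missing $h(q_n)$, while preserving the values $\rho(h(w_l))$. Answer using the first $n$ terms of (2.14).

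Since $h(w_n)+\beta_n\rho(h(w_n))=h(q_n)$, we have $\rho(h(w_n))\ne0$, so the construction continues. The screens increase in absolute value and converge pointwise to a screen, which defines the final map $U$. Every answer remains correct, because $\rho(h(w_l))$ is preserved and $a_n(h(w_l))=0$ for $n>l$.

By induction along each row, a point of $\Omega$ is fixed exactly when $\rho(h)=0$ and $y$ vanishes at every opened site. If infinitely many steps are low, then row $0$ is fully opened and every other row has an unopened site. Fixed points then exist, and all have $\xi=1$. Otherwise some row $k\ge1$ is fully opened and row $0$ is not. Fixed points again exist, and all have $\xi=0$. In either case, $\xi(x_n)$ differs from this common value by at least $1/2$ infinitely often. $\square$

Separability cannot be dropped from Theorem 2.1 either.

**Theorem 2.10.** *Let $X=L^1(\{-1,1\}^\Gamma)$ with $\Gamma\supset\mathbb N$ uncountable. For every resolvent method on $X$, there is an $m$-accretive operator with a zero for which the outputs do not converge strongly to a zero.*

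*Proof.* Run the method on $I+S$, with $S$ as in (1.5). All outputs and answers together depend on only countably many coordinates. Choose $\alpha\in\Gamma\setminus\mathbb N$ outside these, and let $W$ be the isometry of $X$ induced by reversing $\omega_\alpha$. The operator $A=I+SW$ is $m$-accretive, and the function $\omega\mapsto\omega_\alpha$ is a zero of it. Since $Ww_n=w_n$, the method has the same run on $A$. Any limit $x$ of the outputs satisfies $Wx=x$. If also $Ax=0$, then $x=-Sx$, contrary to Example 1.1. $\square$

## 3. Applications

We first solve accretive equations in $L^1$ from noisy right-hand sides.

**Theorem 3.1.** *Let $B$ be $m$-accretive in a separable space $X=L^1(\mu)$, and let $b\in R(B)$. Suppose that $\|b_n-b\|\le\varepsilon_n$ for known numbers $\varepsilon_n\to0$. Use (2.1) with $\Omega=X$ and with its third line replaced by*
$$\bar x_n=(I+B)^{-1}(x_n+b_n). \tag{3.1}$$
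*Then $\{x_n\}$ converges strongly to a solution of $b\in Bx$. If $B$ is $T$-accretive, the same holds for the scheme of Theorem 2.3 over any $\sigma$-finite measure.*

*Proof.* Take $A=B-b$, $\beta_n=1$, and $e_n=b_n-b$. Then (3.1) is (1.4), and Theorems 2.1 and 2.3 apply. $\square$

This covers every solvable stationary equation for Crandall's $m$-accretive realization [9] of $x\mapsto\operatorname{div}\phi(x)$ in $L^1(\mathbb R^d)$. It also covers every solvable equation $x-Px=b$ with $P$ a linear contraction of a separable $L^1$ space, whether or not $P$ is mean ergodic.

Finally, we find common fixed points without any commutativity assumption.

**Theorem 3.2.** *Let $\Omega$ be a separable sublattice of $L^1(\mu)$, and let $U_k:\Omega\to L^1(\mu)$ be countably many continuous maps. Assume that some $z\in\Omega$ satisfies*
$$\|U_kx-z\|\le\|x-z\|,\quad\forall x\in\Omega,\ \forall k. \tag{3.2}$$
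*Let $k(n)$ take each index infinitely often, and replace the third line of (2.1) by $\bar x_n=U_{k(n)}x_n+e_n$, where $\|e_n\|\le\varepsilon_n\to0$. Then $\{x_n\}$ converges strongly to a common fixed point of the $U_k$.*

*Proof.* Inequality (2.2) holds, so by Remark 2.2 both $x_n$ and $\bar x_n$ converge to a point $x^*\in\Omega$. Passing to the limit along the steps with $k(n)=k$ gives $U_kx^*=x^*$. $\square$

Condition (3.2) holds for any nonexpansive maps with a common fixed point. In particular, the scheme finds a fixed point of Alspach's map (1.5) with $\Gamma=\mathbb N$.
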